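# An Automatic Sample Complexity Prover for Separable Testing and Estimation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of deriving the sample complexity of a distribution testing task mechanically from its statement. Call a task *separable* if it concerns a fixed number of known and unknown distributions on $n$ elements, and its hypotheses consist of elementwise conditions and of bounds on sums $\sum_i f(p_i,q_i,\ldots)$ with $f\ge0$. Identity, closeness, tolerant and likelihood-free testing have this form, as does conditional independence testing for two bits.

We give an algorithm that takes any semialgebraic separable task and any $\eta>0$, and outputs a finite formula built from monomials. In the Poissonized model, this formula determines the required sample sizes up to a factor $n^\eta$ and logarithmic factors. The lower bound allows constant-factor slack in $n$, in the parameters and in the bounds on the sums. Both the factor $n^\eta$ and the slack in the sums are necessary: one simple task has infinitely many phase transitions, and without slack the problem is undecidable. A similar algorithm handles the estimation of semialgebraic sums over classes defined by upper bounds.

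The proof reduces testing to an inequality about a single domain element. For separable tasks with no hidden variables and at most one lower bound, this inequality also gives a tester that is optimal instance by instance, up to constant factors in sample size and slack.

**Key words.** Hypothesis testing, sample complexity, instance optimal, quantifier elimination

**AMS subject classifications.** 68Q32, 62G10, 14P10

## 1. Introduction

Suppose you hold search logs from three cities, one log much longer than the others, and you want to know which of the first two cities the third resembles. How much data do you need? If your question is on a short list, a paper gives the answer, perhaps with an exponent such as $2/3$ or $6/7$. If you change the distance or allow some tolerance, someone must invent a new statistic and a new lower bound. Could a machine do this instead?

Valiant and Valiant [24] automated one step of such work. They found the instance-optimal sample complexity of identity testing, and gave an algorithm that decides the inequalities between sums $\sum_i x_i^ay_i^b$ arising in the analysis. The statistic, the hard instances and the rate were still found by hand. They also asked whether instance-optimal testing and estimation are possible in more general settings. We show that for a broad class of problems the entire derivation can be automated.

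**Definition 1.** Fix $d\ge1$ and $e\ge0$. An *instance* on a domain of size $n\ge0$ is a list of pairs $(y_i,x_i)\in\mathbb R^e\times[0,1]^d$. A tester with *sample sizes* $k=(k_1,\ldots,k_d)$ is told $y=(y_1,\ldots,y_n)$ and observes independent counts $X_{il}\sim Poi(k_lx_{il})$.

A *separable hypothesis* requires that, for some *hidden vector* $\xi$ of fixed dimension,

$$x_i\in A(y_i)\ \text{ for all } i,\qquad \sum_i f(y_i,x_i)\le1\ \ (f\in\mathcal F),\qquad \sum_i g(y_i,x_i)\ge1\ \ (g\in\mathcal G).$$

Here $\mathcal F,\mathcal G$ are finite sets of nonnegative functions. These functions and the sets $A(y)$ may depend on $\xi$ and on a known vector $t$ of positive parameters. The hypothesis holds with *slack* $C$ if it holds with the two thresholds replaced by $C$ and $1/C$.

A *separable problem* is a pair $H_0,H_1$ of such hypotheses, each with its own hidden vector. It is *solvable* if some tester outputs $H_a$ with probability at least $2/3$ on every instance satisfying $H_a$, for $a=0,1$. It is *semialgebraic* if $A,f,g$ are defined by Boolean combinations of polynomial inequalities with rational coefficients.

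The coordinates of $y$ hold the known distributions, and those of $x$ hold the unknown ones. Semialgebraic functions include everything built from arithmetic, rational powers, absolute values and case distinctions.

A *monomial region* is a finite union of sets, each defined by finitely many inequalities $z_1^{a_1}\cdots z_m^{a_m}\le K$ with integers $a_i,K$. Our main result is that such a region, describing where the problem is hard, can be computed.

**Theorem 2.** *There is an algorithm that, given a semialgebraic separable problem and a rational $\eta>0$, outputs a monomial region $\Sigma$ in the variables $(n,t,k)$ with the following property. For some constant $C$, all integers $n\ge2$, all $t$ and all $k\in[1,\infty)^d$:*

1. *If $(n,t,k)\notin\Sigma$, then the problem with parameter $t$, on domains of size at most $n$, is solvable with sample sizes $C\log^2(n\|k\|_\infty)\,k$.*
2. *If $(n,t,k)\in\Sigma$, then for some $t'$ within a factor $C$ of $t$, the problem with parameter $t'$ and slack $C$, on domains of size at most $Cn$, is not solvable with sample sizes $k/(Cn^\eta)$.*

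One run thus covers all domain sizes, all parameter regimes and all tradeoffs between the sample sizes. The slack plays the role of the constant factor in $\epsilon$ in [24]. It also allows total masses to differ from 1, which is harmless in the following common situation.

**Definition 3.** Let $\Pi$ be a testing problem about probability distributions, with i.i.d. samples and parameter $t$. A separable problem *describes* $\Pi$ if two conditions hold.

- Every instance of a hypothesis of $\Pi$ satisfies the corresponding separable hypothesis.
- For each constant slack, every instance of a separable hypothesis has total masses $\Theta(1)$, and normalizing it gives an instance of the corresponding hypothesis of $\Pi$, with $t$ changed by fixed constant factors.

**Corollary 4.** *If a semialgebraic separable problem describes $\Pi$, then Theorem 2 holds for $\Pi$ itself, with i.i.d. samples and with no slack beyond the constant factors in $n$ and $t$.*

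*Let $k^*(n,t)\ge1$ be the sample complexity of $\Pi$ with equal sample sizes. Suppose it is nondecreasing in each $t_j$, and that $k^*(n,n^\tau)\le n^{O(1)}$ for $\tau$ in an open set $U$. Then for almost every $\tau\in U$ there is an exponent $\alpha(\tau)$ with $k^*(n,n^\tau)=n^{\alpha(\tau)+o(1)}$, and $\Sigma$ determines $\alpha(\tau)$ to within $\eta$.*

**Example 1.** Put $w_i=p_i+q_i$ and $z_i=(p_i-q_i)/w_i$, with $0/0=0$. For rational $\kappa\ge1$ let $\mathrm{dist}_\kappa(p,q)=\sum_iw_i|z_i|^\kappa$. This is the $L_1$ distance for $\kappa=1$, and squared Hellinger distance up to constants for $\kappa=2$. Consider testing $\mathrm{dist}_\kappa\le\epsilon_0$ against $\mathrm{dist}_{\kappa'}\ge\epsilon_1$, with $p$ known or unknown.

To describe this problem, bound both masses above and below by 1. Keep the null as written, and express the alternative through a hidden weighted median $\xi$:

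$$\sum_{z_i\le\xi}w_i\ge1,\qquad\sum_{z_i\ge\xi}w_i\ge1,\qquad\sum_iw_i|z_i-\xi|^{\kappa'}\ge2^{-\kappa'}\epsilon_1 .$$

True alternatives satisfy these conditions, by the triangle inequality and $\sum w_iz_i=0$. Conversely, if the masses are $\Theta(1)$, the distance after normalization is $\Theta(\sum w_i|z_i-\bar z|^\kappa)$, where $\bar z$ is the weighted mean. Under the null this is $O(\epsilon_0)$ by Jensen's inequality. Under the alternative, the first two conditions make it $\Omega(|\xi-\bar z|^{\kappa'})$, and the third then makes it $\Omega(\epsilon_1)$.

The exact null $p=q$ is an elementwise condition. Likelihood-free testing adds a third distribution, equal elementwise to $p$ or to $q$.

**Example 2.** A bound on a homogeneous sum over one distribution survives normalization, up to constants. This covers the power sums that define Rényi entropies of rational order other than 1. It also covers conditional independence of two bits given a label $i\in[n]$. There $x_i$ is a $2\times2$ table, and the distance to the null is $\Theta(\sum_i|\det x_i|/\|x_i\|_1)$.

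The method extends to estimation. An accuracy parameter can be absorbed into the function $\phi$ below.

**Theorem 5.** *Let a class of instances be given by a semialgebraic separable hypothesis with no hidden vector and with $\mathcal G=\emptyset$. Let $\phi(y,x;t)$ be a real semialgebraic function. Theorem 2 also holds for the task of estimating $\sum_i\phi(y_i,x_i)$ to within $\pm1$ with probability $2/3$. Here slack $C$ enlarges the class and tightens the accuracy to $\pm1/C$.*

Both theorems rest on a criterion that works for each list $y$ separately. For a *degree* $D\in\{1,2,\ldots,\infty\}$, Section 2 defines a function $\psi_D$ of a single domain element, depending also on $t$ and $k$, and a fixed vector $b$. Put

$$W_D(y)=\sup_{\lambda\ge0}\Big[\sum_i\psi_D(y_i,\lambda)-\lambda\cdot b\Big],\tag{1}$$

where $\lambda$ has one entry for each sum constraint.

**Theorem 6.** *Consider any separable problem without hidden vectors, not necessarily semialgebraic, with $r$ sum constraints. There are $\gamma>0$ and $M$ depending only on $r$, and $C$ depending only on $r,d,D$, such that for every $k$ and every list $y$ of length $n\ge2$:*

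1. *If $W_D(y)\ge\gamma$, the problem on $y$ is solvable with sample sizes $Ck$ when $D=\infty$, and $Ck\log n$ when $D<\infty$.*
2. *If $W_D(y)<\gamma$, the problem with slack $C$, on the list $y$ repeated $M$ times, is not solvable with sample sizes $k/C$ when $D=\infty$, or $k/(Cn^{2/(D+1)})$ when $D<\infty$. If at most one constraint is a lower bound, no repetition is needed.*

*For semialgebraic problems and finite $D$, the function $\psi_D$ is semialgebraic and can be computed symbolically.*

For $D=\infty$ the tester compares a sum $\sum_iT_i(X_i)$ with a threshold and is analyzed by Chebyshev's inequality. The hard instances mix Poisson laws independently across elements. So the two methods of [24] suffice for every problem in Theorem 6.

Finally, the two main losses in Theorem 2 cannot be avoided.

**Theorem 7.** *(a) Fix $0<\omega<3/4$. Consider testing "every $x_i$ equals $1/n$" against "at least $n^{1/4}$ of the $x_i$ equal $n^{\omega-1}$ and the rest equal $1/n$". The sample complexity is $n^{1-\beta(\omega)+o(1)}$, where*

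$$\beta(\omega)=\max_{j=1,2,\ldots}\min\Big\{\omega+\frac1{4j},\ 2\omega-\frac1{2j}\Big\}.$$

*For this problem, no monomial region satisfies Theorem 2 with $n^{o(1)}$ in place of $n^\eta$.*

*(b) No algorithm satisfies Theorem 2 with slack 1 in part 2.*

Our algorithm uses real quantifier elimination, and we make no claim that it is practical. The lower bound says nothing when constant slack makes the hypotheses overlap. Problems that couple two large alphabets, such as independence testing on $[n]\times[n]$, lie outside Definition 1.

### 1.1. Related work

Sample complexities of separable problems have mostly been found one at a time. Examples include uniformity [19], identity [24, 26], closeness [6], unequal sample sizes [3, 8], other distances [7], tolerant testing [5], conditional independence [4], likelihood-free testing [10] and estimation of power sums [15]. On their own problems these results are sharper than ours, usually being tight to constant or logarithmic factors. To our knowledge, no algorithm was known that derives such rates from a problem statement.

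The closest general results use convex duality. They include work of Le Cam [16], Ingster and Suslina [14], and Goldenshluger, Juditsky and Nemirovski [11] on testing. For estimating sums, Valiant and Valiant [23] and Polyanskiy and Wu [20] show that searching for a lower bound is dual to searching for a linear estimator. The case $D=\infty$ of Theorem 6 belongs to this tradition. Those programs are infinite-dimensional or grow with the problem size, so extracting a rate takes further analysis. Our contribution is a reduction to a program with a *fixed* number of real variables, in which $n$, $t$ and $k$ appear as symbols.

Several ingredients are borrowed. Locating each probability with one sample and applying a polynomial to a second follows [12, 15, 25]. Lower bounds by matching Poisson moments appear in [21, 22], and we combine elements through Hellinger distance as in [24]. The idea that noise suppresses high-degree statistics underlies the low-degree heuristic [13]. Lemma 10 is a bounded-distance form of the polyhedrality of logarithmic limits of semialgebraic sets [1].

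### 1.2. Organization

Section 2 introduces the inequality and shows how to solve it symbolically. Section 3 turns a solution into a tester. Section 4 turns the absence of a solution into a lower bound, and completes Theorems 2 and 6 and Corollary 4. Sections 5 and 6 prove Theorems 5 and 7.

## 2. A class of inequalities characterizing testability

Fix $t$, $k$ and the two hidden vectors. Write $P_x$ for the law of one element's count vector when its unknown value is $x$, and $E_x$ for the corresponding expectation.

Index the sum constraints of $H_a$ by a set $J_a$, and let $r=|J_0|+|J_1|$. We may assume $r\ge1$. Rewrite constraint $j$ as $\sum_ih_j(y_i,x_i)\le b_j$, where

$$(h_j,b_j)=(f,\,2)\quad\text{or}\quad(h_j,b_j)=(-\min\{g,1\},\,-\tfrac12).$$

An instance satisfying $H_a$ with slack 2 satisfies these inequalities for $j\in J_a$. For $\lambda\in\mathbb R^r_{\ge0}$ put

$$\ell_a=\sum_{j\in J_a}\lambda_jh_j,\qquad\Lambda_a=\sum_{j\in J_a}\lambda_jb_j.$$

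Throughout, $M=1600r$ and $\gamma=10^{-6}/M$.

For finite $D$, let $\mathcal T_D$ be the space of polynomials of degree at most $D$ in the $d$ counts. For $c\in[0,1]^d$ define the *box*

$$B(c)=\big\{x\in[0,1]^d:\ |\sqrt{k_lx_l}-\sqrt{k_lc_l}|\le1\text{ for all }l\big\}.$$

Its width is comparable to the sampling noise. For $D=\infty$, let $\mathcal T_D$ consist of all functions $\mathbb N^d\to[-1,1]$, and let $B(c)=[0,1]^d$.

Put $B_a(y,c)=B(c)\cap A_a(y)$, where $A_a$ is the elementwise condition of $H_a$. Call $c$ *live* for $y$ if both sets are nonempty. The inequalities we study are

$$\big[2E_{x'}T-E_{x'}T^2+\ell_1(y,x')\big]-\big[2E_xT+E_xT^2-\ell_0(y,x)\big]\ \ge\ \psi,\tag{2}$$

required for all $x\in B_0(y,c)$ and $x'\in B_1(y,c)$. Let $G(T;x,x')$ denote the left side. The best right side achievable in every live box is

$$\psi_D(y,\lambda)=\inf_{c\text{ live}}\ \sup_{T\in\mathcal T_D}\ \inf_{x,x'}G(T;x,x'),\tag{3}$$

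with $\inf\emptyset=+\infty$. This completes definition (1). Its worst-case version, for real $n\ge1$, is

$$W^*_D(n)=\sup_{\lambda\ge0}\Big[n\min\{0,\inf_y\psi_D(y,\lambda)\}-\lambda\cdot b\Big].\tag{4}$$

Every list $y$ of length at most $n$ has $W_D(y)\ge W_D^*(n)$.

### 2.1. Proof overview of Theorem 2

The proof has four steps.

1) For finite $D$, the condition $W_D^*(n)<\gamma$ involves a fixed number of real variables. Eliminating quantifiers and discarding constant factors gives a monomial region.

2) If $W_D^*\ge\gamma$, then summing (2) over the domain separates the means of a statistic by enough to pay for its variance.

3) If $W_D^*<\gamma$, duality gives two random instances that agree on the box of each element and look alike to polynomials of degree $D$.

4) Keeping only a fraction $\rho^2$ of the samples shrinks all higher-degree components by $\rho^{D+1}$. When $\rho^{D+1}$ is much smaller than $1/n$, the two instances look alike to every tester.

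### 2.2. The dual of the inequality

A *gadget* at $y$ consists of a live $c$ and finitely supported probability measures $\mu$ on $B_0(y,c)$ and $\nu$ on $B_1(y,c)$. Write $P_\mu,P_\nu$ for the resulting mixtures of count laws, with expectations $E_\mu,E_\nu$. The gadget's *cost* is

$$\delta=\sup_{T\in\mathcal T_D}\big[2E_\nu T-2E_\mu T-E_\nu T^2-E_\mu T^2\big].\tag{5}$$

Its *load* $u_j$ is the mean of $h_j(y,\cdot)$ under $\mu$ if $j\in J_0$, and under $\nu$ if $j\in J_1$.

Over all functions $T$, the bracket in (5) is maximized by $(P_\nu-P_\mu)/(P_\nu+P_\mu)$. The maximum is $\Delta(P_\mu,P_\nu)$, where

$$\Delta(P,Q)=\sum_X\frac{(P(X)-Q(X))^2}{P(X)+Q(X)}.$$

Thus $0\le\delta\le2$, and $\delta=\Delta(P_\mu,P_\nu)$ when $D=\infty$.

**Lemma 8.** *For each live $c$, we have $\sup_T\inf_{x,x'}G(T;x,x')=\inf_{\mu,\nu}(\delta+\lambda\cdot u)$, and the supremum is attained when finite. Hence $\psi_D(y,\lambda)$ is the infimum of $\delta+\lambda\cdot u$ over all gadgets at $y$.*

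*Proof.* Let $V$ be the right side, and let $G(T;\mu,\nu)$ be the average of $G$ over $\mu\times\nu$. Then $\sup_TG(T;\mu,\nu)=\delta+\lambda\cdot u$, so the left side is at most $V$. For finite $V$, we must show that the closed sets $\{T:G(T;\mu,\nu)\ge V\}$ have a common point.

There is a pair $(\mu_0,\nu_0)$ for which $G$ has compact superlevel sets. For $D=\infty$ any pair works, since $\mathcal T_D$ is compact in the product topology and $G$ is continuous. For finite $D$, first quotient out the polynomials with $E_xT^2=0$ on all of $B_0\cup B_1$; they do not affect $G$. On the quotient, finitely many points make $\sum_xE_xT^2$ positive definite. Take a pair whose supports together contain these points.

Now take finitely many pairs, including $(\mu_0,\nu_0)$. The function $G$ is concave in $T$ and affine in $(\mu,\nu)$. The minimax theorem [9], applied on the simplex of mixtures of these pairs, gives $\sup_T\min G\ge V$. Compactness shows that this supremum is attained. So the sets have the finite intersection property, and one of them is compact. ∎

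A *random gadget* is a finitely supported distribution over gadgets. In part (b) below we also allow the *empty gadget*, which stands for no domain element and has zero cost and loads.

**Lemma 9.** *(a) If $W_D(y)<\gamma$, there are random gadgets at $y_1,\ldots,y_n$ with $\sum_i\mathbb E\delta_i<2\gamma$ and $\sum_i\mathbb Eu_{ij}<b_j+\frac14$ for all $j$.*

*(b) If $W^*_D(n)<\gamma$, there is a random gadget, at a random $y$ or empty, with $n\mathbb E\delta<2\gamma$ and $n\mathbb Eu_j<b_j+\frac14$ for all $j$.*

*Proof.* In either case the achievable total vectors $(\delta,u)$ form a nonempty convex set $\mathcal K$. By Lemma 8, the relevant value $W$ equals $\sup_\lambda\inf_{\mathcal K}[\delta+\lambda\cdot(u-b)]$.

Suppose $\mathcal K$ misses the open convex set $\{\delta<2\gamma,\ u_j<b_j+\frac14\text{ for all }j\}$. Separation gives a nonzero $(\lambda_0,\lambda)\ge0$ with

$$\lambda_0\delta+\lambda\cdot(u-b)\ge2\gamma\lambda_0+\tfrac14\|\lambda\|_1\quad\text{on }\mathcal K.$$

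If $\lambda_0>0$, dividing by it gives $W\ge2\gamma$. If $\lambda_0=0$, large multiples of $\lambda$ give $W=\infty$, since $\delta\ge0$. Both contradict $W<\gamma$. ∎

### 2.3. Solving the inequality symbolically

The Tarski–Seidenberg theorem gives an algorithm converting any first-order formula over the ordered field $\mathbb R$ into an equivalent formula without quantifiers [2].

For finite $D$, both $E_xT$ and $E_xT^2$ are polynomials in the numbers $k_lx_l$ and the coefficients of $T$. For a semialgebraic problem, (3) and (4) are therefore first-order definitions, and we can compute formulas for $\psi_D$ and $W^*_D$. The same holds for an optimal $T$, chosen to have the least Euclidean norm of coefficients. It remains to pass from semialgebraic sets to monomials.

**Lemma 10.** *Given a semialgebraic $S\subseteq(0,\infty)^m$, one can compute a monomial region $\Sigma\supseteq S$ such that every point of $\Sigma$ is within a fixed factor, coordinatewise, of a point of $S$.*

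*Proof.* We first prove existence, assuming $S\neq\emptyset$. Let $\varphi(z)$ be the infimum of the $K\ge1$ such that $z$ is within a factor $K$ of a point of $S$. This function is semialgebraic, so some nonzero polynomial $Q$ satisfies $Q(z,\varphi(z))=0$ for all $z$. The function $N(v)=\log\varphi(e^v)$ is the $\ell_\infty$ distance from $v$ to $\log S$, so it is Lipschitz.

At each point, the largest term of $Q(z,\varphi(z))$ is within a constant factor of another term. If these two terms have the same degree in $\varphi$, then $v=\log z$ lies within bounded distance of one of finitely many rational hyperplanes through the origin. Otherwise $|N(v)-F(v)|\le K_1$ for one of finitely many rational linear forms $F$, where $K_1$ is a constant.

Add to these hyperplanes all those on which two distinct forms agree. Let $\sigma$ be a closed chamber of the arrangement, and let $\sigma'$ consist of its points at distance more than $K_2$ from every hyperplane. For large $K_2$, each point of $\sigma'$ satisfies $|N-F|\le K_1$ for exactly one form. The set $\sigma'$ is convex and $N$ is continuous, so this is the same form $F_\sigma$ throughout $\sigma'$.

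A fixed translate of $\sigma$ lies inside $\sigma'$. The Lipschitz property therefore makes $N-F_\sigma$ bounded on all of $\sigma$. For a large integer $K$, the set

$$\Sigma=\bigcup_\sigma\{z:\ \log z\in\sigma,\ F_\sigma(\log z)\le\log K\}$$

has the required properties.

To compute such a region, enumerate all monomial regions and all integer factors, and test each pair by Tarski–Seidenberg. The search terminates. ∎

### 2.4. An interpretation in terms of prices

The vector $\lambda$ sets a price for each constraint. At each element, an adversary chooses the gadget that best trades statistical visibility against those prices. The following informal calculation is not used in any proof.

**Example 3.** In identity testing, consider the gadget that replaces $p$ by $p\pm s$ with a random sign. Its cost is about $k^2s^4/p^2$, and it earns $\lambda s/\epsilon$. Ignoring the limits on the size of $s$, the best choice is proportional to $p^{2/3}$, with value about $-(\lambda/\epsilon)^{4/3}(p/k)^{2/3}$. Substituting in (1) and optimizing $\lambda$ gives $(k\epsilon^2/\|p\|_{2/3})^2$. This is how the $2/3$-norm of [24] appears in our criterion.

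## 3. The testing algorithm

### 3.1. Definitions and the tester

Suppose $W_D(y)\ge\gamma$, and fix $\lambda$ with

$$\sum_i\psi_D(y_i,\lambda)-\lambda\cdot b\ge\gamma/2.\tag{6}$$

For each live $c$, Lemma 8 supplies $T_{y,c}$ satisfying (2) with $\psi=\psi_D(y,\lambda)$. Let $\theta_{y,c}$ be the supremum over $B_0(y,c)$ of the second bracket in (2). It is finite by (2). Put $L=\ln(20dn)$ and $R=\lceil40/\gamma\rceil$.

> **A Tester for Separable Problems**
>
> 1. Draw counts $X'$ with sample sizes $Lk$, and set $c_{il}=\min\{1,X'_{il}/(Lk_l)\}$. If $D=\infty$, skip the draw and set $c_i=0$.
> 2. If some $B_0(y_i,c_i)$ is empty, output $H_1$. Otherwise, if some $B_1(y_i,c_i)$ is empty, output $H_0$.
> 3. Draw $R$ fresh batches with sample sizes $k$. Let $Z$ be the average over the batches of $\sum_i\big(2T_{y_i,c_i}(X_i)-\theta_{y_i,c_i}\big)$.
> 4. Output $H_1$ if $Z>\Lambda_0+\gamma/4$, and $H_0$ otherwise.

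### 3.2. Analysis of the tester

**Proposition 11.** *Suppose $W_D(y)\ge\gamma$. On any instance satisfying $H_0$ or $H_1$ with slack 2 and the fixed hidden vector, the tester errs with probability at most $1/5$.*

*Proof.* For $X\sim Poi(m)$, the Chernoff exponent at $s$ is $s\ln(s/m)-s+m\ge(\sqrt s-\sqrt m)^2$. Hence $\Pr[|\sqrt X-\sqrt m|>\sqrt L]\le2e^{-L}$. By a union bound, with probability at least $9/10$ every $x_i$ lies in $B(c_i)$. Condition on such values $c_i$. Step 2 then makes no error.

Put $v=\sum_iE_{x_i}T_{y_i,c_i}^2$, so that $\operatorname{Var}Z\le4v/R$. The definition of $\theta$ and inequality (2) give

$$\mathbb EZ\le\sum_i\ell_0(y_i,x_i)-v\qquad\text{if every }x_i\in A_0(y_i),\tag{7}$$

$$\mathbb EZ\ge\sum_i\big[\psi_D(y_i,\lambda)-\ell_1(y_i,x_i)\big]+v\qquad\text{if every }x_i\in A_1(y_i).\tag{8}$$

So $\mathbb EZ\le\Lambda_0-v$ under $H_0$. By (6), $\mathbb EZ\ge\Lambda_0+\gamma/2+v$ under $H_1$. Chebyshev's inequality bounds the error of Step 4 by

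$$\frac{4v/R}{(v+\gamma/4)^2}\le\frac4{R\gamma}\le\frac1{10}.\qquad∎$$

### 3.3. Hidden vectors

**Lemma 12.** *Fix a semialgebraic problem, a finite $D$, $k\in[1,\infty)^d$, and a list $y$ of length at most $n$, where $n\ge2$. If $W_D(y)\ge\gamma$ for every pair of hidden vectors, then the problem on $y$ is solvable with sample sizes $O(\log^2N)\,k$, where $N=n\|k\|_\infty$.*

*Proof.* Partition $[0,1]^d$ into $N^{O(1)}$ cubes of side at most $1/(20d(L+R)N)$. Moving each $x_i$ within its cube changes the law of the tester's observations by at most $1/20$ in total variation.

Fix one hypothesis. Take an index $i$, a cube, and one threshold in $\{0,\frac1{2n},\ldots,1\}$ for each sum constraint. For a hidden vector $\xi$, ask whether the cube contains a point of $A(y_i)$ at which each $f$ is at most its threshold and each $g$ is at least its threshold.

There are $N^{O(1)}$ such questions. By quantifier elimination, each answer depends on the signs of boundedly many polynomials of bounded degree in $\xi$. In fixed dimension and degree, $m$ polynomials have $m^{O(1)}$ sign patterns [2]. So only $N^{O(1)}$ lists of answers occur. Choose one representative $\xi$ for each list.

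Given an instance of the hypothesis, round its values of $f$ up, and its values of $\min\{g,1\}$ down, to multiples of $1/(2n)$. The representative of its hidden vector answers yes to the resulting questions. Thus some instance in the same cubes satisfies the hypothesis with slack 2 for that representative.

Run the tester for every pair of representatives $(\xi_0,\xi_1)$ on shared samples, taking majorities over $O(\log N)$ independent repetitions. A single run involving the true instance's representative errs with probability at most $1/5+1/20$. So with probability at least $2/3$, all majorities involving that representative are correct. Output $H_0$ exactly when some $\xi_0$ wins against every $\xi_1$. ∎

## 4. Lower bounds

We now show that if (2) has no good solution, then no tester of any form succeeds. The key step is that discarding samples makes every bounded statistic nearly a low-degree polynomial, uniformly over a box. Write $P^\rho_\mu$ for the mixture of count laws at sample sizes $\rho^2k$.

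**Lemma 13.** *For finite $D$ there is $K=K(d,D)\ge1$ such that every gadget and every $0<\rho\le1$ satisfy*

$$\Delta(P^\rho_\mu,P^\rho_\nu)\le\delta+K\rho^{D+1}.$$

*Proof.* Let $S=(P^\rho_\nu-P^\rho_\mu)/(P^\rho_\nu+P^\rho_\mu)$, with $0/0=0$, so that $|S|\le1$. Given counts $X$ at sample sizes $k$, obtain $X^\rho$ by keeping each sample with probability $\rho^2$. Put $\tilde S(X)=\mathbb E[S(X^\rho)\mid X]$. Conditional expectation preserves means and does not increase second moments, so

$$2E_\nu\tilde S-2E_\mu\tilde S-E_\nu\tilde S^2-E_\mu\tilde S^2\ge\Delta(P^\rho_\mu,P^\rho_\nu).\tag{9}$$

We approximate $\tilde S$ by a polynomial. Let $m_l=(1+\sqrt{k_lc_l})^2\ge1$, and take norms with respect to $P_*=\prod_lPoi(m_l)$.

The Charlier polynomials are defined by $\sum_jC_j(X;m)z^j/j!=e^{-mz}(1+z)^X$. They form an orthogonal basis of $L^2(Poi(m))$, with squared norms $j!\,m^j$. The generating function gives

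$$\mathbb E[C_j(X^\rho;\rho^2m)\mid X]=\rho^{2j}C_j(X;m).$$

So in the orthonormal product bases for the means $\rho^2m_l$ and $m_l$, the map $S\mapsto\tilde S$ multiplies coefficients of total degree $j$ by $\rho^j$. The projection $T$ of $\tilde S$ onto $\mathcal T_D$ therefore satisfies

$$\|T\|_2\le1,\qquad\|T-\tilde S\|_2\le\rho^{D+1}.$$

Next we bound $\|T\|_4$. The recurrence $C_{j+1}=(X-m-j)C_j-jmC_{j-1}$ expresses $m^{-j/2}C_j$ as a polynomial in $(X-m)/\sqrt m$, with coefficients bounded uniformly over $m\ge1$. Each moment of $(X-m)/\sqrt m$ is also bounded over $m\ge1$. Hence $\|T\|_4=O_{d,D}(1)$.

For $x\in B(c)$, put $w_l=k_lx_l/m_l\in[0,1]$. Then $m_l(1-w_l)^2\le4(\sqrt{m_l}-\sqrt{k_lx_l})^2\le16$. The likelihood ratio $\mathcal L_x=P_x/P_*$ thus satisfies

$$\|\mathcal L_x\|_4^4=\exp\sum_lm_l(w_l^4-4w_l+3)\le\exp\sum_l6m_l(1-w_l)^2\le e^{96d}.$$

Hölder's inequality now gives

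$$|E_x(T-\tilde S)|\le\|T-\tilde S\|_2\|\mathcal L_x\|_2,\qquad|E_x(T^2-\tilde S^2)|\le\|T-\tilde S\|_2\|T+\tilde S\|_4\|\mathcal L_x\|_4 .$$

Both bounds are $O_{d,D}(\rho^{D+1})$. Replacing $\tilde S$ by $T$ changes the left side of (9) by at most this order, and the result is at most $\delta$. ∎

Set $\rho=(\gamma/(Kn))^{1/(D+1)}$ for finite $D$, and $\rho=1$ for $D=\infty$.

**Proposition 14.** *There is an absolute constant $C_1$ such that the problem with slack $500rM$ is not solvable with sample sizes $\rho^2k/C_1$ in each of these cases:*

*(a) $W_D(y)<\gamma$, and the known list is $y$ repeated $M$ times;*

*(b) $W_D^*(n)<\gamma$, and all domains of size at most $2Mn$ are allowed;*

*(c) $W_D(y)<\gamma$, at most one constraint is a lower bound, and the known list is $y$.*

*Proof.* By majority voting, it suffices to exclude testers with error $0.01$ at sample sizes $\rho^2k$.

Take independent copies of the random gadgets of Lemma 9: $M$ of each in case (a), $\lceil Mn\rceil$ in case (b), and one of each in case (c). Every nonempty gadget becomes a domain element. Under *prior 0* draw its value $x$ from $\mu$, and under *prior 1* draw it from $\nu$. The gadgets, and hence the known lists, have the same law under both priors. We reveal them to the tester.

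There are at most $2Mn$ gadgets, with total expected cost at most $4M\gamma$. By Lemma 13, or directly if $D=\infty$,

$$\sum_i\mathbb E\,\Delta(P^\rho_{\mu_i},P^\rho_{\nu_i})\le6M\gamma=6\cdot10^{-6}.\tag{10}$$

The squared Hellinger distance $\sum(\sqrt P-\sqrt Q)^2$ is at most $\Delta$. It is subadditive over products and bounds the square of total variation. So the tester's views under the two priors are within $0.003$ in total variation.

In cases (a) and (b), each sum with an upper bound has expectation at most $5M$. By Markov's inequality, it exceeds $500rM$ with probability at most $1/(100r)$. For a lower bound, $Y=\sum_i\min\{g(y_i,x_i),1\}$ has independent terms in $[0,1]$ and mean at least $M/4$. Thus $\operatorname{Var}Y\le\mathbb EY$, and

$$\Pr[Y<1]\le4/\mathbb EY\le1/(100r).$$

Each prior therefore satisfies its hypothesis, with the stated slack, with probability at least $0.99$. A tester with error $0.01$ would separate the priors by $0.96$, a contradiction.

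In case (c), assume by symmetry that $H_0$ has no lower bound. Under either prior the upper bounds all hold with probability at least $0.999$. If $H_1$ has a lower bound, then $\mathbb EY\ge1/4$, and the Paley–Zygmund inequality gives

$$\Pr[Y\ge\tfrac18]\ge\frac14\cdot\frac{\mathbb EY}{\mathbb EY+1}\ge\frac1{20}.$$

The tester would output $H_1$ with probability at least $0.048$ under prior 1, and at most $0.011$ under prior 0. This is again a contradiction. ∎

Theorem 6 follows from Propositions 11 and 14 and the first two paragraphs of Section 2.3.

*Proof of Theorem 2.* Choose a finite $D$ with $2/(D+1)\le\eta$. Let $S$ be the set of real $(n,t,k)$, with $n\ge1$ and every $k_l\ge1$, such that $W^*_D(n)<\gamma$ for some pair of hidden vectors. Compute $S$ by quantifier elimination, and output the region $\Sigma$ of Lemma 10.

A point outside $\Sigma$ is outside $S$, so Lemma 12 gives part 1. A point of $\Sigma$ is within a constant factor of some $(n',t',k')\in S$. Proposition 14(b) at that point gives part 2, because $\rho^2k'=\Omega(k/n^\eta)$. ∎

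*Proof of Corollary 4.* For probability vectors, $O(k)$ i.i.d. samples simulate the Poisson counts with high probability. Conversely, when the masses are $\Theta(1)$, Poisson counts with sample sizes $O(k)$ supply $k$ i.i.d. samples from the normalized distributions with high probability. Definition 3 then gives the first claim.

For the second, let $\alpha(\tau)=\liminf_n\log k^*(n,n^\tau)/\log n$. This function is monotone, and hence continuous almost everywhere in $U$. Fix a continuity point $\tau$.

Let $F(n)$ be the supremum of the $k\ge1$ with $(n,n^\tau,k,\ldots,k)\in\Sigma$, or 1 if there are none. For large $n$, either $F(n)=\infty$ or $F(n)=\Theta(n^{\alpha_\eta})$, with $\alpha_\eta$ determined by $\Sigma$ and $\tau$.

Take $\tau'\in U$ larger than $\tau$ in every coordinate. For large $n$ this absorbs the constant factors in $t$. Part 2 then shows that $F$ is finite and $\alpha(\tau')\ge\alpha_\eta-\eta$. Letting $\tau'\to\tau$ and using part 1 gives

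$$\alpha_\eta-\eta\le\alpha(\tau)\le\limsup_n\frac{\log k^*(n,n^\tau)}{\log n}\le\alpha_\eta .$$

Since $\eta$ is arbitrary, the limit exists. ∎

## 5. Estimation

*Proof of Theorem 5.* Write $\Phi=\sum_i\phi(y_i,x_i)$. Let $H_0$ and $H_1$ both be the given class. Shrink $A(y)$ to the points where every $f(y,x)\le1$, which does not change the class.

Add one more index $*$, counted in $r$, with $b_*=-1$. Add $\lambda_*\phi$ to $\ell_0$ and subtract it from $\ell_1$. The new load is $u_*=\int\phi\,d\mu-\int\phi\,d\nu$, and now $\lambda\cdot b=\Lambda_0+\Lambda_1-\lambda_*$. Lemmas 8 and 9 hold with the same proofs. Define $S$ and $\Sigma$ as in the proof of Theorem 2.

*Upper bound.* Suppose $W_D^*(n)\ge\gamma$. Choose $\lambda$ achieving at least $\gamma/2$ in (4), and compute $Z$ as in the tester. When every $x_i\in B(c_i)$, both (7) and (8) apply. With $Z'=Z-\Lambda_0-\gamma/4$, they give

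$$\lambda_*(\Phi-1)+v+\gamma/4\le\mathbb EZ'\le\lambda_*\Phi-v-\gamma/4.$$

In particular $\lambda_*>0$. The bounds in Proposition 11 show that $Z'/\lambda_*\in[\Phi-1,\Phi]$ with probability at least $4/5$.

*Lower bound.* Suppose $W^*_D(n)<\gamma$. Decrease $\rho$ by a constant factor so that $e^{-2d\rho^2}\ge0.9$. Any two points $x,x'$ in one box then have affinity

$$\sum_X\sqrt{P^\rho_x(X)P^\rho_{x'}(X)}\ge e^{-2d\rho^2}\ge0.9.\tag{11}$$

Let $C$ be a large constant and $\zeta=1/C$. By taking medians, it suffices to exclude an estimator with accuracy $\zeta$ and success probability $0.99$, at sample sizes $\rho^2k$ and slack $C$. Suppose one exists. Applying it to one-element instances and using (11) shows that $\phi$ varies by at most $2\zeta$ on each set $B(c)\cap A(y)$.

Draw gadgets as in Proposition 14(b). Swap $\mu$ and $\nu$ where necessary, so that each gap $\int\phi\,d\nu-\int\phi\,d\mu$ lies in $[0,2\zeta]$. This preserves (10), leaves the expected total of each $f$ at most $10M$, and leaves the expected total gap at least $3M/4$.

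By Markov's and Chebyshev's inequalities, we can fix a draw with total gap at least 1, total $\Delta$ at most $0.01$, and each total load of an $f$ at most $100rM$. The two resulting product priors give observations within $0.1$ in total variation. For large $C$, each prior lies in the slack-$C$ class with probability at least $0.99$.

We claim that $\operatorname{Var}\Phi\le5\zeta^2$ under each prior. Consider prior 0; the other is symmetric. Draw $x$ and its counts, and then draw $\tilde x$ from the posterior given the counts. The estimator is accurate for each of $x,\tilde x$ with probability at least $0.98$. Hence $Y=\Phi(x)-\Phi(\tilde x)$ satisfies

$$\Pr[|Y|>2\zeta]\le0.04.$$

The terms of $Y$ are independent, symmetric and bounded by $2\zeta$. With $\sigma^2=\mathbb EY^2$, this gives $\mathbb EY^4\le3\sigma^4+4\zeta^2\sigma^2$. If $\sigma^2\ge8\zeta^2$, then Paley–Zygmund gives $\Pr[Y^2>\sigma^2/2]\ge1/14$, a contradiction. So $\sigma^2<8\zeta^2$.

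By Cauchy–Schwarz and (11), the pair $(x_i,\tilde x_i)$ takes the value $(x,x')$ with probability

$$\mu_i(x)\mu_i(x')\sum_X\frac{P^\rho_x(X)P^\rho_{x'}(X)}{P^\rho_{\mu_i}(X)}\ge0.81\,\mu_i(x)\mu_i(x').$$

Thus $\sigma^2\ge1.62\operatorname{Var}\Phi$, which proves the claim.

Under each prior, the estimate is therefore within $24\zeta$ of $\mathbb E\Phi$ with probability at least $0.97$. The two means differ by at least 1. For $C\ge50$, this contradicts the total variation bound of $0.1$. The theorem now follows as Theorem 2 did. ∎

## 6. Limits of automation

*Proof of Theorem 7(a).* Treat the two levels and the number $s$ of raised elements as parameters. This makes the problem semialgebraic and separable. The estimates below are unaffected by constant slack, or by constant factors in the parameters and domain size.

Note that $\beta(\omega)>\omega$. Let $k=n^{1-z}$ with $z>\omega$. The expected counts at the two levels are $m_0=\Theta(n^{-z})$ and $m_1=\Theta(n^{\omega-z})$, and both tend to zero. Put

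$$U_j=sm_1^j=\Theta\big(n^{j(\omega+\frac1{4j}-z)}\big),\qquad V_j=\frac{s^2m_1^{2j}}{nm_0^j}=\Theta\big(n^{j(2\omega-\frac1{2j}-z)}\big).$$

Suppose $z<\beta(\omega)$. Then some $j$ has $U_j,V_j\to\infty$. Count the elements seen at least $j$ times. Raising $\Theta(s)$ elements increases the mean of this count by $\Theta(U_j)$, and both variances are $O(nm_0^j+U_j)=o(U_j^2)$. Raising more elements only increases the count stochastically. So a threshold test succeeds.

Suppose $z>\beta(\omega)$. Then $\min\{U_j,V_j\}\to0$ for every $j$. Raise each element independently with probability $2s/n$, so that the alternative holds with probability tending to 1. Let $P,Q$ be one element's count laws under the null and under this prior.

In $n\Delta(P,Q)$, the term for count 0 is $O(s^2/n)=o(1)$. The term for a fixed count $j\ge1$ is $O(\min\{U_j,V_j\})$. The terms for counts at least $J$ sum to $O(U_J)$, which tends to zero for a large fixed $J$. Thus $n\Delta(P,Q)\to0$, and no test succeeds. This proves the rate.

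Finally,

$$\tfrac23\big(\omega+\tfrac1{4j}\big)+\tfrac13\big(2\omega-\tfrac1{2j}\big)=\tfrac43\omega.$$

Hence $\beta(\omega)\le\frac43\omega$, with equality exactly at the infinitely many isolated points $\omega=3/(4j)$, $j\ge2$. A monomial region yields an exponent with finitely many linear pieces in $\omega$, and such a function cannot meet a line in this set. ∎

*Proof of Theorem 7(b).* No algorithm decides whether an integer polynomial $Q$ has a root in positive integers [17, 18]. Given $Q$, let $H_0$ and $H_1$ both state that the hidden vector $\xi$ is a positive root of $Q$, and that for each $j$ the sum $\sum_i\mathbf 1\{y_i=j\}/\xi_j$ is both at most 1 and at least 1. The condition on $\xi$ is imposed by making $A$ empty when it fails.

If $Q$ has no positive integer root, both hypotheses are empty and the problem is always solvable. Part 2 with slack 1 then forces $\Sigma$ to contain no point with integer $n\ge2$ and $k\ge1$. If $Q$ has such a root, the hypotheses share an instance, and part 1 forces $\Sigma$ to contain such a point. Quantifier elimination tells these cases apart, since the projection of $\Sigma\cap\{k\ge1\}$ to the $n$-axis is a computable finite union of intervals. This would decide whether $Q$ has a positive integer root. ∎

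## References

[1] D. Alessandrini, *Logarithmic limit sets of real semi-algebraic sets*, Adv. Geom., 2013.

[2] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[3] B. Bhattacharya and G. Valiant, *Testing closeness with unequal sized samples*, NIPS, 2015.

[4] C. Canonne, I. Diakonikolas, D. Kane, and A. Stewart, *Testing conditional independence of discrete distributions*, STOC, 2018.

[5] C. Canonne, A. Jain, G. Kamath, and J. Li, *The price of tolerance in distribution testing*, COLT, 2022.

[6] S. Chan, I. Diakonikolas, G. Valiant, and P. Valiant, *Optimal algorithms for testing closeness of discrete distributions*, SODA, 2014.

[7] C. Daskalakis, G. Kamath, and J. Wright, *Which distribution distances are sublinearly testable?*, SODA, 2018.

[8] I. Diakonikolas and D. Kane, *A new approach for testing properties of discrete distributions*, FOCS, 2016.

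[9] K. Fan, *Minimax theorems*, Proc. Natl. Acad. Sci. USA, 1953.

[10] P. Gerber and Y. Polyanskiy, *Likelihood-free hypothesis testing*, IEEE Trans. Inform. Theory, 2024.

[11] A. Goldenshluger, A. Juditsky, and A. Nemirovski, *Hypothesis testing by convex optimization*, Electron. J. Stat., 2015.

[12] Y. Han, J. Jiao, and T. Weissman, *Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance*, COLT, 2018.

[13] S. Hopkins, *Statistical Inference and the Sum of Squares Method*, PhD thesis, Cornell University, 2018.

[14] Yu. Ingster and I. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[15] J. Jiao, K. Venkat, Y. Han, and T. Weissman, *Minimax estimation of functionals of discrete distributions*, IEEE Trans. Inform. Theory, 2015.

[16] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, 1986.

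[17] Yu. Matiyasevich, *Enumerable sets are Diophantine*, Dokl. Akad. Nauk SSSR, 1970.

[18] Yu. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.

[19] L. Paninski, *A coincidence-based test for uniformity given very sparsely sampled discrete data*, IEEE Trans. Inform. Theory, 2008.

[20] Y. Polyanskiy and Y. Wu, *Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens*, arXiv:1902.05616.

[21] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith, *Strong lower bounds for approximating distribution support size and the distinct elements problem*, SIAM J. Comput., 2009.

[22] P. Valiant, *Testing symmetric properties of distributions*, STOC, 2008.

[23] G. Valiant and P. Valiant, *The power of linear estimators*, FOCS, 2011.

[24] G. Valiant and P. Valiant, *An automatic inequality prover and instance optimal identity testing*, SIAM J. Comput., 2017.

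[25] Y. Wu and P. Yang, *Minimax rates of entropy estimation on large alphabets via best polynomial approximation*, IEEE Trans. Inform. Theory, 2016.

[26] X. Zhang, *Tilt and hide: instance-optimal identity testing at every distance and confidence level*, arXiv:2612.38951, 2026.
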